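# Near-Optimal Uncertainty Sets for Polynomial Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machine (SVM) and minimax probability machine (MPM) replace each class by a convex uncertainty set and then separate the two sets. We ask how much prediction accuracy this must cost for polynomial kernels of degree $k$. For log-concave inputs the cost is a polylogarithmic factor, independent of the dimension. The reason is a new inequality: if each of arbitrarily many polynomials of degree $k$ is negative with probability at most $\delta$, then their sum is negative with probability at most $C_k\,\delta\log^{O(k^2)}(1/\delta)$. A factor $\log^{k-2}(1/\delta)$ is unavoidable, while the sets used by SVM degrade $\delta$ to $\delta^{1/k}$. We obtain a convex robust classification model whose error is within a polylogarithmic factor of the best polynomial classifier, for arbitrary labels. We also give an algorithm that reaches such an error with polynomially many statistical queries. Its running time is not polynomial.

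## 1. Introduction

Takeda, Mitsugi and Kanamori (2012) showed that SVM, MPM and Fisher discriminant analysis are instances of one problem, the *robust classification model* (RCM)

$$\max_{\|w\|=1}\ \min_{v_+\in\mathcal U_+,\ v_-\in\mathcal U_-}(v_+-v_-)^\top w. \tag{1}$$

The methods differ only in their convex uncertainty sets, and (1) is a convex problem when $\mathcal U_+$ and $\mathcal U_-$ are disjoint. Those authors suggested kernels for classes that convex sets describe poorly. They left open how the uncertainty set is related to prediction accuracy.

We study this question for polynomial kernels. Let $\phi(x)$ list the non-constant monomials of degree at most $k$ in $x\in\mathbb R^d$. A polynomial $p(x)=w^\top\phi(x)+b$ is then also an affine function on the feature space. We call a convex set $\mathcal U$ in that space *$(\delta,\alpha)$-accurate* for a distribution $\mu$ if every such $p$ satisfies

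$$\mu(p<0)\le\delta\ \Longrightarrow\ p\ge0\text{ on }\mathcal U\ \Longrightarrow\ \mu(p<0)\le\alpha. \tag{2}$$

The first implication says that no good classifier is lost, and the second that no bad one is admitted. The same requirement arises when a chance constraint is replaced by a robust constraint (Nemirovski & Shapiro, 2006; Ben-Tal et al., 2009).

For $k=1$ and log-concave $\mu$, Grünbaum's inequality gives $\alpha\le e\delta$ (Huang et al., 2019). If $\mu$ is also symmetric, the chance constraint itself is convex (Lagoa et al., 2005). Linear classifiers can be learned to within a constant factor of the optimal error OPT (Awasthi et al., 2017; Zheng, 2026).

For $k\ge2$ the feature vector is not log-concave, and these arguments fail. Carathéodory's theorem and a union bound lose a factor of order $d^k$. The anti-concentration inequality of Carbery and Wright (2001) is dimension-free, but its exponent is $1/k$. Accordingly, the polynomial-time learner of Diakonikolas et al. (2018) has error $\mathrm{OPT}^{\Omega(1/k)}$ for log-concave inputs. Diakonikolas et al. (2024) reach $O_{k,c}(\mathrm{OPT}^{1-c})$ for each $c>0$, for Gaussian inputs.

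Our first contribution is an inequality. For every log-concave $\mu$, all nonzero polynomials $p_1,\dots,p_n$ of degree at most $k$, and all $q\ge1$,

$$\sum_{i=1}^n\left\|\frac{|p_i|}{|p_1|+\dots+|p_n|}\right\|_{L^q(\mu)}\le C_k\,q^{33k^2}. \tag{3}$$

The bound depends on neither $n$ nor $d$. It implies that the Tukey depth region in feature space is $(\delta,C_k\delta\log^{33k^2}(1/\delta))$-accurate. We also show that the existing uncertainty sets are far worse, and that no set avoids a polylogarithmic loss when $k\ge3$.

Our second contribution concerns learning. The RCM built from empirical depth regions is convex and has error $\mathrm{OPT}\cdot\mathrm{polylog}(1/\mathrm{OPT})$. An error of this form can also be reached with polynomially many statistical queries, without knowing the input distribution. We do not obtain a polynomial running time for either method.

Section 2 proves (3). Section 3 compares uncertainty sets, Section 4 bounds the error of the RCM, and Section 5 presents the query algorithm. Section 6 lists open problems.

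## 2. Polynomial Features of Log-concave Inputs

### 2.1. Problem Settings

A probability measure is *log-concave* if it has a density proportional to $e^{-V}$ on some affine subspace, where $V$ is convex with values in $(-\infty,\infty]$. This class is closed under conditioning on convex sets and under weak limits (Borell, 1974).

Samples are pairs $(x,y)\in\mathbb R^d\times\{+1,-1\}$. We assume that the distribution $\mu$ of $x$ is a mixture of $t$ log-concave densities on $\mathbb R^d$. Nothing is assumed about the labels. Two log-concave classes are a special case with $t=2$.

The degree $k\ge1$ is fixed, and "polynomial" means a real polynomial of degree at most $k$. These form a space of dimension $N=\binom{d+k}{k}$. A nonzero polynomial vanishes with probability zero. Its error is $\mathrm{err}(p)=\Pr\{y\,p(x)\le0\}$. We write $C_k\ge1$ for constants that depend only on $k$, and $[r]=\{1,\dots,r\}$.

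### 2.2. Three Lemmas

If (3) failed, there would be many polynomials, each of which dominates all the others on an event of non-negligible probability. On a low-dimensional affine subspace, however, most of them are bounded linear combinations of the others. The following lemmas turn this conflict into a contradiction.

The first lemma removes the dimension $d$. It is a form of the localization method (Lovász & Simonovits, 1993; Fradelizi & Guédon, 2006), and we include its short proof.

**Lemma 2.1.** *Let $\mu$ be log-concave and let $E_1,\dots,E_L$ be open sets with $\mu(E_a)>\delta$. There is a log-concave $\nu$, supported in an affine subspace of dimension at most $L$, with $\nu(E_a)>\delta$ for all $a$.*

*Proof.* After conditioning, we may assume that $\mu$ is supported in a closed ball. Choose continuous functions $0\le h_a\le 1_{E_a}$ with $c_a:=\int h_a\,d\mu>\delta$. The log-concave measures on the ball with these $L$ integrals form a weakly compact set. Let $\nu$ be a member whose barycenter has the largest norm.

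Suppose that the affine hull of its support has dimension greater than $L$, and let $o$ be a relative interior point of the support. On unit vectors $v$ parallel to this hull, the map

$$v\mapsto\Big(\int_{v^\top(x-o)>0}(h_a-c_a)\,d\nu\Big)_{a\in[L]}$$

is continuous and odd. By the Borsuk–Ulam theorem it has a zero. The two conditional measures on the corresponding halfspaces therefore belong to our set. Their barycenters are distinct, and the barycenter of $\nu$ lies strictly between them. This contradicts maximality. □

The second lemma shows that an event is thick around most of its points.

**Lemma 2.2.** *Let $\nu$ have a log-concave density on $\mathbb R^{d'}$, where $1\le d'\le L$. In suitable affine coordinates there is a set $K\subset\{\|x\|\le L\}$ with $\nu(K)\ge1-2^{-L}$ and the following property. If $E\subset K$ is measurable, $\tau>0$, and $A$ is a matrix with $\|A\theta\|\le1/(4L)$ on $[0,1]^r$, then*

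$$\nu\big\{x\in E:\ \mathrm{vol}\{\theta\in[-1,1]^r:x+A\theta\in E\}\le\tau\big\}\le4\tau. \tag{4}$$

*Proof.* Write the density as $e^{-V}/Z$, with $V$ lower semicontinuous and $\min V=V(x^*)=0$. Since $V((x+x^*)/2)\le V(x)/2$, we have $\int e^{-V/2}\le2^LZ$. Hence the convex body $K=\{V\le4L\}$ satisfies $\nu(K^c)\le2^Le^{-2L}\le2^{-L}$. By John's theorem, we can choose coordinates in which $K$ contains the unit ball and lies in the ball of radius $L$.

Put $g=1_Ke^{-V}/Z$ and $\beta=1/(4L)$. Let $x\in K$ and $z=x+\beta v$ with $\|v\|\le1$. By convexity, $z/(1+\beta)$ lies in $K$ and $V(z/(1+\beta))\le V(x)+1$. Thus $g(x)\le e\,g(z/(1+\beta))$.

Let $B$ be the set in (4). For any $z$, the set $\{\theta\in[0,1]^r:z+A\theta\in B\}$ has volume at most $\tau$. To see this, apply the definition of $B$ at any one of its points. Therefore

$$\nu(B)=\int\!\!\int_{[0,1]^r}(1_Bg)(z+A\theta)\,d\theta\,dz\le e\tau\int g\Big(\frac z{1+\beta}\Big)dz\le e(1+\beta)^L\tau\le4\tau.\quad\square$$

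The third lemma says that monomials cannot be approximated on a thick set by a space of small dimension. Its combinatorial step is a variant of order shattering (Anstee et al., 2002). For $I\subset[r]$ let $\theta_I=\prod_{i\in I}\theta_i$.

**Lemma 2.3.** *Let $r$ be sufficiently large in terms of $k$, and let $\Theta\subset[-1,1]^r$ have volume at least $4^{-r}$. Let $W$ be a linear space of functions on $\Theta$ with $\dim W\le\binom{r+k-1}{k-1}$. Then some $\theta_I$ with $|I|=k$ has distance at least $(400r)^{-2k}$ from $W$ in the supremum norm on $\Theta$.*

*Proof.* By averaging, some translate of the lattice $\frac1{200}\mathbb Z^r$ meets $\Theta\cap[-1,1)^r$ in a set $\Gamma$ with $|\Gamma|\ge50^r$. Each coordinate takes at most $400$ values on $\Gamma$.

Write $\Gamma_z=\{\theta':(\theta',z)\in\Gamma\}$ for the slices along the last coordinate. We define recursively when $\Gamma$ *carries* a set $J\subset[r]$:

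- If $r=0$, then $\Gamma$ is nonempty.
- If $r\ge 1$ and $r\notin J$, then some slice carries $J$.
- If $r\in J$, then the slices at two different values of $z$ carry $J\setminus\{r\}$.

Subsets of carried sets are carried. We claim that

$$|\Gamma|\le\sum_{J\text{ carried by }\Gamma}400^{|J|}. \tag{5}$$

By induction, apply (5) to each slice and add. A set $J\subset[r-1]$ carried by exactly one slice contributes $400^{|J|}$, and $\Gamma$ carries $J$. A set carried by several slices contributes at most $400^{|J|+1}$, and $\Gamma$ carries $J\cup\{r\}$. This proves (5). Since $2^r400^{r/2}<50^r$, some carried $J$ has $|J|>r/2$.

Write $I'\prec I$ if the smallest element of the symmetric difference of $I$ and $I'$ lies in $I$. This is a total order. For every carried $I$ we construct a linear combination $D_I$ of evaluations at points of $\Gamma$, with coefficients of total absolute value at most $400^{|I|}$, such that

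$$D_I(\theta_I)=1,\qquad D_I(\theta_{I'})=0\quad\text{for }I'\prec I. \tag{6}$$

For $r=0$, evaluate at the unique point. If $r\notin I$, use the functional of a slice that carries $I$. If $r\in I$, take the functionals $D^z,D^{z'}$ for $I\setminus\{r\}$ on two slices, and put $D_I=(D^z-D^{z'})/(z-z')$. This has value $1$ on $\theta_I$ and $0$ on $\theta_{I\setminus\{r\}}$. In both cases, each remaining $I'\prec I$ satisfies $I'\setminus\{r\}\prec I\setminus\{r\}$, so (6) follows by induction. The coefficient bound follows from $|z-z'|\ge1/200$.

Consider the matrix $(D_I(\theta_{I'}))$ indexed by the $k$-subsets of $J$. Its order $n_0$ satisfies $2\dim W\le n_0\le r^k$ for large $r$. Its determinant is $1$ by (6), and its entries are at most $400^k$ in absolute value. All its singular values are therefore at most $(400r)^k$.

Suppose that every $\theta_{I'}$ is within $\xi\le1$ of $W$. Then the matrix is entrywise within $400^k\xi$ of a matrix of rank at most $n_0/2$. So at least half of its singular values are at most $(400r)^k\xi$. Taking the product gives $1\le(400r)^{kn_0}\xi^{n_0/2}$, that is, $\xi\ge(400r)^{-2k}$. □

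### 2.3. A Dimension-free Inequality

**Proposition 2.4.** *There is an integer $r_0(k)\ge3$ with the following property. For an integer $r\ge r_0(k)$, put $L=r^{3k}$ and $\Lambda=L^{5(k+1)}$. For every log-concave $\mu$ and all polynomials $Q_1,\dots,Q_L$, at least one of the sets*

$$E_a=\Big\{|Q_a|>\Lambda\sum_{b\ne a}|Q_b|\Big\}$$

*has $\mu(E_a)\le2^{-r}$.*

*Proof.* Suppose not, and take $\nu$ from Lemma 2.1. It is not a point mass, because the $E_a$ are disjoint. Restrict the polynomials to the affine hull of its support, and use the coordinates and the set $K$ of Lemma 2.2. Then $\nu(E_a\cap K)\ge2^{-r-1}$ for all $a$. Put $\varepsilon=L^{-5}$, so that $\Lambda=\varepsilon^{-(k+1)}$.

*Step 1: A finite set of directions.* Evaluations at the points of $[k+1]^k$ span the dual of the space of polynomials in $k$ variables. So there are weights $\lambda_u$, depending only on $k$, such that $\sum_u\lambda_u(u^\top\theta)^j$ vanishes for $0\le j<k$ and equals $\theta_1\cdots\theta_k$ for $j=k$.

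For each $k$-subset $I\subset[r]$, let $U_I\subset\mathbb R^r$ be the copy of this grid on the coordinates $I$. Let $U$ be the union of the $U_I$. Then $|U|\le C_kr^k$, and $1\le\|u\|\le C_k$ on $U$. For large $r$ and $\theta\in[-1,1]^r$ we have $|\varepsilon u^\top\theta|\le1/2$, and the geometric series gives

$$\Big|\theta_I-\varepsilon^{-k}\sum_{u\in U_I}\frac{\lambda_u}{1-\varepsilon u^\top\theta}\Big|\le C_k\varepsilon. \tag{7}$$

*Step 2: Dependence on distant subspaces.* Call an index $a$ *dependent* on an affine subspace $F$ if $Q_a=\sum_{b\ne a}c_bQ_b$ on $F$ for some coefficients with $|c_b|\le1$. If $\dim F<r$, the restrictions to $F$ span a space of dimension at most $r^k$. Choose among them a basis with the largest absolute determinant. By Cramer's rule, every index outside this basis is dependent. So at most $r^k$ indices are not dependent on $F$.

Let $G$ be a $d'\times r$ matrix with independent standard Gaussian entries, and let $A=L^{-3}G$. For $u\in U$ define

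$$F(x,u)=\{x+A\theta:\ \varepsilon u^\top\theta=1\}=x+L^2\frac{Gu}{\|u\|^2}+G(u^\perp).$$

By averaging over the indices, we can fix one $a$ such that

$$\sum_{u\in U}\Pr\{a\text{ is not dependent on }F(0,u)\}\le|U|\,r^k/L.$$

The vector $L^2Gu/\|u\|^2$ is independent of the restriction of $G$ to $u^\perp$. It is a spherical Gaussian with standard deviation $L^2/\|u\|$. Shifting it by $x\in K$ changes its law by at most $\|x\|\|u\|/L^2\le C_k/L$ in total variation. Hence, for every $x\in K$,

$$\Pr\{a\text{ is dependent on }F(x,u)\text{ for all }u\in U\}\ge1-C_kr^{-k}. \tag{8}$$

*Step 3: Choice of $x$ and $G$.* Draw $x$ from $\nu$ conditioned on $E_a\cap K$, independently of $G$. By Markov's inequality, all columns of $G$ have norm at most $L$, except with probability $r/L$. In that case $\|A\theta\|\le r/L^2\le1/(4L)$ on $[0,1]^r$. For each such $G$, Lemma 2.2 shows that

$$\Theta=\{\theta\in[-1,1]^r:\ x+A\theta\in E_a\}$$

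has volume at least $4^{-r}$, except with probability $2^{3-r}$. For large $r$ we can therefore fix $x$ and $G$ for which both this volume bound and the event in (8) hold.

*Step 4: Contradiction.* Let $f(\theta)=Q_a(x+A\theta)$, which has no zero on $\Theta$. For each $u\in U$ there is a combination $g_u(\theta)=\sum_{b\ne a}c_bQ_b(x+A\theta)$, with $|c_b|\le1$, that agrees with $f$ on the hyperplane $\varepsilon u^\top\theta=1$. Consequently

$$f-g_u=(1-\varepsilon u^\top\theta)\,h_u,\qquad\deg h_u\le k-1.$$

On $\Theta$ we have $|g_u|\le|f|/\Lambda$, and so

$$\Big|\frac1{1-\varepsilon u^\top\theta}-\frac{h_u}{f}\Big|=\frac{|g_u|}{|1-\varepsilon u^\top\theta|\,|f|}\le\frac2\Lambda. \tag{9}$$

Let $W=\{h/f:\deg h\le k-1\}$, which has dimension at most $\binom{r+k-1}{k-1}$. By (7) and (9), every $\theta_I$ with $|I|=k$ is within

$$C_k(\varepsilon+\varepsilon^{-k}/\Lambda)=2C_k\,r^{-15k}$$

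of $W$ on $\Theta$. For large $r$ this contradicts Lemma 2.3. □

Given nonzero polynomials $p_1,\dots,p_n$, put $H=\sum_j|p_j|$ and call $R_i=|p_i|/H$ the *share* of $p_i$. The quantity $\sum_i\sup R_i$ is a total sensitivity in the sense of Langberg and Schulman (2010), and it can be as large as $N$. The next theorem shows that the dimension disappears when the supremum is replaced by any finite moment.

**Theorem 2.5.** *Let $\mu$ be a mixture of $t$ log-concave densities on $\mathbb R^d$. For all $n$, all nonzero polynomials $p_1,\dots,p_n$ and all $q\ge1$,*

$$\sum_{i=1}^n\|R_i\|_{L^q(\mu)}\le t\,C_k\,q^{33k^2}.$$

*Proof.* The norm under a mixture is at most the sum of the norms under its components, so we may take $t=1$. For $r\ge r_0=r_0(k)$, let $s_i(r)$ be the largest $s$ with $\mu(R_i\ge s)\ge2^{2-r}$. We first show that

$$\sigma:=\sum_is_i(r)\le8L\Lambda\le8r^{33k^2}. \tag{10}$$

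Suppose that $\sigma>8L\Lambda$. Draw $2L$ independent indices $i_1,\dots,i_{2L}$ with probabilities $s_i(r)/\sigma$, and put $Q_a=p_{i_a}/s_{i_a}(r)$. At every point $x$ we have $\mathbb E|Q_b(x)|\le H(x)/\sigma$.

Fix $i_a$. On the set $B_a=\{R_{i_a}\ge s_{i_a}(r)\}$ we have $|Q_a|\ge H$. By Markov's inequality, each point of $B_a$ satisfies $|Q_a|>\Lambda\sum_{b\ne a}|Q_b|$ with probability at least $3/4$. So with probability at least $1/2$, this inequality holds on at least half of the measure of $B_a$.

In some outcome, at least $L$ indices $a$ have this property. Keep $L$ of them and discard the other polynomials. Each of the resulting sets $E_a$ has measure at least $2^{1-r}$, which contradicts Proposition 2.4. This proves (10).

Now put $r_l=r_0+l\lceil q\rceil$. Since $\mu(R_i>s_i(r))\le2^{2-r}$, almost surely

$$R_i\le s_i(r_0)+\sum_{l\ge0}s_i(r_{l+1})\,1\{R_i>s_i(r_l)\}.$$

The $l$-th indicator has $L^q$ norm at most $2^{-l}$. Summing over $i$ and using (10) gives

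$$\sum_i\|R_i\|_q\le8r_0^{33k^2}+8\sum_{l\ge0}2^{-l}r_{l+1}^{33k^2}\le C_kq^{33k^2}.\quad\square$$

With the constant of Theorem 2.5, define for $0<\delta\le1$

$$S(\delta)=2t\,C_k\big(4+\log_2(1/\delta)\big)^{33k^2}.$$

**Corollary 2.6.** *Let $A$ be any event determined by $(x,y)$, and let $p_1,\dots,p_n$ be nonzero polynomials.*

*(i) If $\Pr(A\cap\{p_i<0\})\le\delta$ for all $i$, then $\Pr(A\cap\{\sum_ip_i<0\})\le2S(\delta)\,\delta$.*

*(ii) If $\Pr(A)\ge\delta$, then $\sum_i\mathbb E[R_i^4\mid A]^{1/4}\le S(\delta)$.*

*Proof.* Take $q=4+\log_2(1/\delta)$, so that $\delta^{-1/q}\le2$. Wherever $\sum_ip_i<0$, the negative polynomials have total share above $1/2$. By Hölder's inequality, the probability in (i) is at most

$$2\sum_i\mathbb E\big[R_i1_{A\cap\{p_i<0\}}\big]\le2\delta^{1-1/q}\sum_i\|R_i\|_q\le2S(\delta)\,\delta.$$

For (ii), use $\mathbb E[R_i^4\mid A]^{1/4}\le\mathbb E[R_i^q\mid A]^{1/q}\le2\|R_i\|_q$. □

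## 3. Comparison with Existing Uncertainty Sets

Table 1 lists the level $\alpha$ that each kind of uncertainty set can guarantee in (2) over all log-concave distributions. In this section $\delta\le1/e$, $T=\log(1/\delta)$, and $c_k>0$ depends only on $k$.

*Table 1.* Worst-case accuracy of uncertainty sets.

| Uncertainty set | Level $\alpha$ |
|---|---|
| Ellipsoid (MPM) | at least $e^{-2}$ |
| Reduced convex hull ($\nu$-SVM), $k\ge2$ | at least $\delta^{1/k}/8$ |
| Any set, $k\ge3$ | at least $c_k\,\delta\,T^{k-2}$ |
| Depth region | at most $C_k\,\delta\,T^{33k^2}$ |

### 3.1. Ellipsoids and Reduced Convex Hulls

Both sets already fail for the standard exponential distribution on the line.

A polynomial $p$ is nonnegative on the MPM ellipsoid of radius $\kappa$ exactly when $\mathbb Ep\ge\kappa\sqrt{\mathrm{Var}\,p}$. Applying the first implication of (2) to $p=x$ forces $\kappa\le1$. The ellipsoid then admits $2-x$, which is negative with probability $e^{-2}$.

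The reduced convex hull at level $\beta\in(0,1]$ is

$$\big\{\mathbb E[\omega(x)\phi(x)]:\ 0\le\omega\le1/\beta,\ \mathbb E\omega=1\big\}.$$

Let $k\ge2$. The polynomial $p=x^{k-1}(T-x)$ is negative with probability $\delta$, so it must be admitted. This rules out $\beta\le\delta$, where $\omega$ can be supported on $\{x>T\}$. If $\delta<\beta\le1/2$, choose $s\le2\beta$ such that $[0,s]\cup(T,\infty)$ has measure $\beta$, and let $\omega=1/\beta$ on this set. Then

$$0\le\beta\,\mathbb E[\omega p]\le\beta T(2\beta)^{k-1}-T^{k-1}\delta.$$

In all cases $\beta\ge\delta^{1/k}/2$. Since the density is at most $1$, the hull also admits $x-\beta/2$. This polynomial is negative with probability at least $\beta/4\ge\delta^{1/k}/8$.

### 3.2. Depth Regions and Their Near-Optimality

The depth region of the feature distribution (Tukey, 1975; see Nagy et al., 2019) is

$$\mathcal U^\delta=\{v:\ w^\top v+b\ge0\ \text{ whenever }\ \mu(w^\top\phi+b<0)\le\delta\}.$$

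**Theorem 3.1.** *(i) For every mixture $\mu$ of $t$ log-concave densities, $\mathcal U^\delta$ is $(\delta,2S(\delta)\delta)$-accurate.*

*(ii) Let $k\ge3$ and let $\delta$ be sufficiently small. There is a log-concave $\mu$ for which every $(\delta,\alpha)$-accurate set has $\alpha\ge c_k\delta T^{k-2}$.*

*Proof.* (i) The first implication of (2) holds by definition. For the second, we may assume that $\alpha=2S(\delta)\delta<1$. Let $\mathcal C$ be the closed convex cone generated by the polynomials with $\mu(p<0)\le\delta$. By Corollary 2.6(i) and Fatou's lemma, every $p\in\mathcal C$ has $\mu(p<0)\le\alpha$.

We have $1\in\mathcal C$ and $-1\notin\mathcal C$. So some linear functional $\ell_0$ is nonnegative on $\mathcal C$ and has $\ell_0(1)>0$. If $p\notin\mathcal C$, there is a functional $\ell$ that is nonnegative on $\mathcal C$ and has $\ell(p)<0$. After adding a small multiple of $\ell_0$ and rescaling, we have $\ell(1)=1$. Then $\ell$ is evaluation at a point of $\mathcal U^\delta$, and $p$ is negative there. Hence $p\ge0$ on $\mathcal U^\delta$ implies $p\in\mathcal C$.

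(ii) Let $x_1,\dots,x_d$ be independent standard exponential variables, with $d=\lfloor T^{k-2}/(2(k-1)!)\rfloor$. Each $p_i=x_i^{k-1}(T-x_i)$ is negative with probability $\delta$. An accurate set must admit every $p_i$, and hence also their sum.

The sum is negative on each of the disjoint events

$$\Big\{x_i\ge T+1,\ \ \sum_{j\ne i}x_j^{k-1}<T^{k-2}\Big\}.$$

Since $\mathbb Ex_j^{k-1}=(k-1)!$, Markov's inequality shows that each event has probability at least $\delta/(2e)$. Thus $\alpha\ge d\delta/(2e)$. □

Part (i) also applies outside classification. Consider a chance constraint that is affine in the decision variables and polynomial in a log-concave parameter. There is a convex set between its feasible sets at the risk levels $\delta$ and $2S(\delta)\delta$, however many variables there are.

## 4. Statistical Guarantee for RCM

Let $(x_i,y_i)$, $i\in[m]$, be independent samples, and let $M_\pm$ index the samples with label $\pm1$. For an integer $j\ge0$ define

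$$\mathcal U_\pm=\bigcap_{I\subset M_\pm,\ |I|\le j}\mathrm{conv}\{\phi(x_i):i\in M_\pm\setminus I\}. \tag{11}$$

These are the empirical depth regions. For $j=0$ they are the convex hulls used by the hard-margin SVM.

When the two sets are nonempty and disjoint, (1) amounts to finding their closest points (Takeda et al., 2012). Let $\hat p$ be the classifier that bisects the segment between these points orthogonally. If $\mathcal U_+$ is empty, put $\hat p=-1$. If only $\mathcal U_-$ is empty, put $\hat p=1$.

**Theorem 4.1.** *Suppose that some polynomial has error at most $\eta\in(0,1/5]$. Let $m\ge C(N/\eta)\log(N/\eta)$ for a sufficiently large absolute constant $C$, and let $j=\lfloor2\eta m\rfloor$. With probability at least $0.99$, the sets (11) are disjoint and*

$$\mathrm{err}(\hat p)\le20\,S(\eta)\,\eta.$$

*Proof.* Let $p^*$ have error at most $\eta$. With probability at least $0.99$ the following two statements hold.

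- By Chernoff's bound, $p^*$ misclassifies at most $j$ samples.
- Every event $\{y=\pm1,\ \pm p(x)<0\}$ has probability at most twice its empirical frequency plus $\eta$. This is the relative deviation bound for classes of VC dimension at most $N$ (Boucheron et al., 2005, Section 5.1).

By the first statement, $p^*$ is positive on $\mathcal U_+$ and negative on $\mathcal U_-$. So the sets are disjoint.

Each convex hull in the definition of $\mathcal U_+$ is described by finitely many affine inequalities. Each of these corresponds to a polynomial that is negative on at most $j$ positive samples. The constant $1$ has the same property. By the second statement, every such polynomial satisfies $\Pr\{y=1,\ p<0\}\le5\eta$.

By Farkas' lemma, $\hat p$ is a nonnegative combination of these polynomials. This includes the case in which $\mathcal U_+$ is empty and $\hat p=-1$. Corollary 2.6(i) with $A=\{y=1\}$ now gives

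$$\Pr\{y=1,\ \hat p<0\}\le10\,S(5\eta)\,\eta\le10\,S(\eta)\,\eta.$$

The same argument applies to $-\hat p$ and the negative class. □

Each set in (11) is built from one class alone, and only the convex case of the RCM is used. Under our assumptions, no polynomial classifier, including one found by a non-convex RCM, can improve on this model by more than a polylogarithmic factor once $\eta$ is tuned to a positive optimal error.

## 5. Solution Method by Statistical Queries

A *statistical query* of tolerance $\tau$ returns $\mathbb E\psi(x,y)$ to within $\tau$, for a function $\psi$ with values in $[-1,1]$ chosen by the learner (Kearns, 1998). Lower bounds on the number of such queries are a standard form of evidence that a learning problem is hard. We show that no superpolynomial bound of this kind holds for error $\eta\cdot\mathrm{polylog}(1/\eta)$.

### 5.1. An Elimination Algorithm

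Fix an integer $B\ge1$, and let $\mathcal V_0$ be the set of nonzero polynomials with integer coefficients in $[-2^B,2^B]$. Suppose that some $p^*\in\mathcal V_0$ has error at most $\eta\in(0,1)$. Put

$$S=S(\eta),\qquad\alpha=(10S)^4\eta,\qquad\xi=\frac1{200NS^2}.$$

Like the halving algorithm (Littlestone, 1988), our method maintains a set $\mathcal V$ of candidates. For $p\in\mathcal V$ define

$$Z_p=\frac{y\,p(x)}{\sum_{p'\in\mathcal V}|p'(x)|}.$$

The vectors $(Z_p)_{p\in\mathcal V}$ have unit $\ell_1$ norm and lie in a known subspace of dimension at most $N$. Expand them in an Auerbach basis of that subspace, that is, a basis of unit vectors whose coordinate functionals have norm one. This gives

$$Z_p=c_p^\top z(x,y),\qquad z\in[-1,1]^N,\qquad\sum_p\|c_p\|_1\le N.$$

**Algorithm 5.1.**

**Step 1:** Let $\mathcal V\leftarrow\mathcal V_0$.

**Step 2:** Let $\bar p=\sum_{p\in\mathcal V}p$ and $A=\{y\bar p(x)\le0\}$. Estimate $\Pr(A)$ to within $\eta$. If the estimate is at most $2\alpha$, output $\bar p$.

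**Step 3:** Estimate all moments of $z$ of orders $1$, $2$ and $4$, conditional on $A$, to within $\xi^4/2$. These yield estimates $\hat m_l(p)$ of $\mathbb E[Z_p^l\mid A]$ with error at most $\xi^4\|c_p\|_1^l/2$.

**Step 4:** Keep $p$ exactly when there is a real random variable $Y_p$ with $\Pr\{Y_p<0\}\le(10S)^{-4}$ and $|\mathbb EY_p^l-\hat m_l(p)|\le\xi^4\|c_p\|_1^l/2$ for $l=1,2,4$. Return to Step 2.

### 5.2. Analysis

**Theorem 5.2.** *Algorithm 5.1 outputs a polynomial with error at most $3(10S)^4\eta$. It uses $O(N^7BS^2)$ statistical queries of tolerance $\eta\xi^4/8$.*

*Proof.* The error bound follows from the stopping rule. In a round that does not stop, $\Pr(A)\ge\alpha\ge\eta$. Each conditional moment is a ratio of two expectations, so the stated tolerance suffices. The candidate $p^*$ is never removed, because the conditional law of $Z_{p^*}$ is a valid choice for $Y_{p^*}$. It remains to bound the number of rounds.

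*Each round removes a noticeable share.* All moments of $Z_p$ below are conditional on $A$. We have $\sum_p\mathbb E|Z_p|=1$ and $\sum_p\mathbb EZ_p\le0$. Corollary 2.6(ii) gives $\sum_p\|Z_p\|_4\le S$.

Put $\gamma=1/(200S^2)=N\xi$. Suppose that the removed candidates have total $\mathbb E|Z_p|$ at most $\gamma$. For a kept $p$, the means, $L^2$ norms and $L^4$ norms of $Y_p$ and $Z_p$ differ by at most $\xi\|c_p\|_1$. Summing over the kept candidates,

$$\sum\|Y_p\|_2\ge1-2\gamma\ge\tfrac12,\qquad\sum\|Y_p\|_4\le2S.$$

The bound $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$ and Hölder's inequality for sums give $\sum\|Y_p\|_1\ge1/(32S^2)$. Since $Y_p$ is rarely negative, we also have $\mathbb EY_p\ge\|Y_p\|_1-2(10S)^{-3}\|Y_p\|_4$. Therefore

$$\sum_{p\in\mathcal V}\mathbb EZ_p\ge\frac1{32S^2}-\frac1{250S^2}-2\gamma>0,$$

which is a contradiction. So at some point $x_0$ the removed candidates have total share greater than $\gamma$.

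*A volume decreases.* Let $\mathcal Z=\sum_{p\in\mathcal V}[-p,p]$ be the Minkowski sum of segments in coefficient space. Let $\mathcal Z'$ be the same sum over the kept candidates, and put $v=\sum_{p\text{ removed}}\mathrm{sign}(p(x_0))\,p$. Then $\mathcal Z\supset\mathcal Z'+[-v,v]$.

Evaluation at $x_0$ shows that every chord of $\mathcal Z'$ parallel to $v$ has length at most $2\|v\|/\gamma$. Adding $[-v,v]$ lengthens each such chord by $2\|v\|$. Hence either $\mathcal Z'$ has smaller dimension than $\mathcal Z$, or $\mathrm{vol}(\mathcal Z)\ge(1+\gamma)\,\mathrm{vol}(\mathcal Z')$ in their common span.

The generators are integer vectors, so this volume always lies between $1$ and $2^{O(N^2B)}$. The dimension drops at most $N$ times. There are thus $O(N^3B/\gamma)$ rounds, each with $O(N^4)$ queries. □

The algorithm does not need to know $\mu$. Like MPM, it sees the data only through low-order moments, although it reweights them in every round. Its running time is exponential, because it manipulates the set $\mathcal V$.

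## 6. Conclusions

For polynomial kernels and log-concave inputs, the choice of uncertainty set decides the accuracy of the robust constraint. Ellipsoids give no vanishing guarantee, and reduced convex hulls lose a $k$-th root. Depth regions lose only a polylogarithmic factor, and for $k\ge3$ some such factor is necessary.

Two questions remain. The best exponent of the logarithm lies between $k-2$ and $33k^2$, and we have not determined it. We also do not know whether the error of Theorem 4.1 can be reached in polynomial time for all log-concave inputs. Theorem 5.2 shows that statistical query lower bounds cannot rule this out.

## References

Anstee, R. P., Rónyai, L., and Sali, A. Shattering news. *Graphs and Combinatorics*, 18, 2002.

Awasthi, P., Balcan, M. F., and Long, P. M. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63, 2017.

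Ben-Tal, A., El Ghaoui, L., and Nemirovski, A. *Robust Optimization*. Princeton University Press, 2009.

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12, 1974.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

Carbery, A. and Wright, J. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

Diakonikolas, I., Kane, D. M., and Stewart, A. Learning geometric concepts with nasty noise. In *STOC*, 2018.

Diakonikolas, I., Kane, D. M., Kontonis, V., Liu, S., and Zarifis, N. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. In *STOC*, 2024.

Fradelizi, M. and Guédon, O. A generalized localization theorem and geometric inequalities for convex bodies. *Advances in Mathematics*, 204, 2006.

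Huang, H., Slomka, B. A., and Werner, E. M. Ulam floating bodies. *Journal of the London Mathematical Society*, 100, 2019.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

Lagoa, C. M., Li, X., and Sznaier, M. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization*, 15, 2005.

Langberg, M. and Schulman, L. J. Universal $\varepsilon$-approximators for integrals. In *SODA*, 2010.

Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

Nagy, S., Schütt, C., and Werner, E. M. Halfspace depth and floating body. *Statistics Surveys*, 13, 2019.

Nemirovski, A. and Shapiro, A. Convex approximations of chance constrained programs. *SIAM Journal on Optimization*, 17, 2006.

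Takeda, A., Mitsugi, H., and Kanamori, T. A unified robust classification model. In *ICML*, 2012.

Tukey, J. W. Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians*, 1975.

Zheng, Z. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
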